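# THE OPTIMAL EVALUATION COMPLEXITY OF ANALYTIC FAMILIES OF EQUATIONS WITH NONISOLATED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under a local error bound, the modified Levenberg-Marquardt method converges cubically even to nonisolated solutions, but this gives no uniform bound on the cost as the error bound constant tends to zero. We determine the optimal uniform cost for compact, finite-dimensional families of real analytic systems on a cube in $\mathbb R^n$. Let $d<n$ be the largest local dimension of the complex zero set at a real solution of a member, and let $\ell=\log\log(1/\varepsilon)$. One deterministic algorithm, using exact arithmetic and function values at complex points near the cube, solves every solvable member to residual $\varepsilon$ with $O(\ell^{d+1}/(\log\ell)^d)$ evaluations. The constant depends only on the family, and no error bound or good starting point is needed. Conversely, for every $d<n$ and every deterministic method, even with derivatives of any fixed order, some one-parameter family of this type requires that many evaluations, although all its members satisfy an error bound.

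## 1. INTRODUCTION

This paper is concerned with the number of evaluations needed to solve

$$F(x)=0 \tag{1.1}$$

when the Jacobian $J(x)$ may be singular or nearly singular on the solution set $X^*$. The usual substitute for nonsingularity is the local error bound

$$\|F(x)\|\ge c\,\operatorname{dist}(x,X^*). \tag{1.2}$$

Yamashita and Fukushima [18] and Fan and Yuan [11] proved quadratic convergence of the Levenberg-Marquardt (LM) method under (1.2). Fan [9] obtained cubic convergence by using each Jacobian for two steps, and still higher orders by using it for more [10]. On a fixed problem, each of these methods needs $O(\log\log(1/\varepsilon))$ evaluations from a good starting point to reach the residual $\varepsilon$. In this theory, nonisolated solutions cost no more than isolated ones.

However, a rank-deficient system is rarely given exactly. A small perturbation may replace a manifold of solutions by a single point, with a very small constant $c$ in (1.2). The region of fast convergence then shrinks, and the local theory does not say how long it takes to reach it. If the Jacobian is only Lipschitz and the dimension is unrestricted, Yudin and Gasnikov [19] show that Gauss-Newton-type methods must pay a power of the conditioning. We ask what must be paid for analytic systems in a fixed dimension.

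Several partial answers are known. The LM method has been analysed under Hölder error bounds [1]. Deflation restores quadratic convergence at a given singular solution [13, 15], without uniformity under perturbations. Clusters of isolated zeros are studied in [5, 7], and Giusti, Lecerf, Salvy and Yakoubsohn [12] approximate clusters of embedding dimension one quadratically. The closest result is that of Renegar [17]: polynomial systems of fixed size, given by their coefficients, can be solved in $O(\log\log(1/\varepsilon))$ operations regardless of conditioning. For a general analytic $F$, first constructing a polynomial approximation on the whole domain gives a bound of only $O(\log^n(1/\varepsilon))$ function values.

We consider a compact analytic family $F_\theta$ on a cube. A method can evaluate only the member that it has to solve. Let $d<n$ be the largest local dimension of the complex zero set at a real solution of a member. We prove that the optimal deterministic worst-case number of evaluations has the order

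$$W_d(\ell)=\ell\Big(\frac{\ell}{\log\ell}\Big)^d,\qquad \ell=\log\log\frac1\varepsilon . \tag{1.3}$$

The upper bound (Theorem 3.5) is attained by one algorithm for all families, with a constant depending on the family. It is global and requires no error bound. It uses exact arithmetic and values at complex points near the cube, and its arithmetic cost is polynomial in $\ell$. The lower bound (Theorem 4.3) provides, for each method, a family in which every member satisfies (1.2) and all but one have a unique, nonsingular solution.

Thus a uniform $O(\ell)$ bound holds when the solutions are isolated as complex zeros, whatever their rank or multiplicity. Each dimension of the solution set can cost a further factor $\ell/\log\ell$, and never more. This cost is invisible in the order of convergence.

Our elimination of variables follows the pattern of Denef and van den Dries [8], and Lemma 3.2 is a form of their finiteness lemma. The factors $\log\ell$ are saved by reusing one expensive computation for many cheap evaluations, as in [3, 9, 10]. Levin's universal search [14] makes the algorithm independent of the family. The lower bound perturbs the problem without changing past answers, as Brent, Winograd and Wolfe [4] did in one variable. Its main new feature is a way to restart that argument many times.

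In Section 2, we state the model and show how to refine a cluster of zeros. In Section 3, we construct the algorithm and prove the upper bound. Section 4 contains the lower bound, and Section 5 discusses the scope of the results.

## 2. THE MODEL AND THE REFINEMENT OF A CLUSTER OF ZEROS

**2.1. Families and methods.** We use the maximum norm and the induced matrix norm. Logarithms are to base 2, and vector inequalities are componentwise. Put $Q=[-1,1]^n$ and

$$\varepsilon_k=2^{-2^k},\qquad \ell(\varepsilon)=\log\log(1/\varepsilon)\quad(0<\varepsilon\le\varepsilon_4).$$

**Assumption 2.1.** (a) $\Theta$ is a compact subset of a Euclidean space, and $\Omega$ is a compact neighbourhood of $Q$ in $\mathbb C^n$. The vector function $F(\theta,x)=F_\theta(x)$ is holomorphic near $\Theta\times\Omega$ and real at real points.

(b) Let $X^*_\theta=\{x\in Q:F_\theta(x)=0\}$. Some $X_\theta^*$ is nonempty, and

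$$d=\max_{\theta\in\Theta,\ x\in X_\theta^*}\ \dim_x\{z\in\Omega:F_\theta(z)=0\}<n,$$

where $\dim_x$ is the local complex dimension at $x$.

We call $d$ the *solution dimension* of the family. The condition $d<n$ only excludes members that vanish identically on $Q$. By the implicit function theorem, $d$ is at most the largest value of $n-\operatorname{rank}J$ at a solution. The number of equations is arbitrary.

A *method* chooses points $x_1,x_2,\ldots\in\mathbb C^n$ deterministically, each on the basis of the earlier answers. The answer at $x_k\in\Omega$ is $F_\theta(x_k)$. A query outside $\Omega$ receives a fixed dummy answer. The cost is

$$N(\theta,\varepsilon)=\inf\{k: x_k\in Q,\ \|F_\theta(x_k)\|\le\varepsilon\}.$$

A *program* is a finite program with rational constants for a random access machine that performs real arithmetic and comparisons exactly, at unit cost.

We use four known results.

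**(T1)** If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $v$ does, then $|u|\le C|v|^\gamma$ for some $C$ and $\gamma\in(0,1]$ [2, §2.6].

**(T2)** A closed set defined by a first-order formula in polynomial inequalities over $\mathbb Q$ is a finite union of sets $\{P\ge0\}$, where each $P$ is a vector of polynomials with real algebraic coefficients [2, §§2.7, 5.2]. A program can approximate these coefficients within $\varepsilon_k$ by $O(k)$ Newton steps.

**(T3)** Suppose a nonempty subset of a fixed ball is given by a fixed number of real polynomial equations and inequalities of degree at most $D$, in a fixed number of variables. Then a point within $\varepsilon_k$ of the set can be computed in $O(D^{O(1)}k)$ operations [17].

**(T4)** Let $f,\hat f$ map a neighbourhood of the closure of a bounded domain in $\mathbb C^m$ holomorphically to $\mathbb C^m$, with $\|f-\hat f\|<\|f\|$ on the boundary. Then they have the same finite number of zeros in the domain, counted with multiplicity [16]. If $f$ depends holomorphically on parameters and has no zeros on the boundary, the sum of a holomorphic function over these zeros is holomorphic in the parameters [6].

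For multisets $A,A'$ of $\mu$ points in a complex vector space, let $\operatorname{dist}(A,A')$ be the smallest maximal distance over all pairings. Define the vector of power sums

$$\pi(A)=\Big(\sum_{u\in A}u^\alpha\Big)_{1\le|\alpha|\le\mu}.$$

By Newton's identities, $\pi(A)$ determines the image of $A$ under each linear form, and hence determines $A$. So (T1) gives, on bounded sets,

$$\operatorname{dist}(A,A')\le C\|\pi(A)-\pi(A')\|^\gamma. \tag{2.1}$$

In Sections 2 and 3, $L$ is a large integer and the target accuracy is $\varepsilon_L$. Constants are independent of $L$, of $\theta$ and of the widths defined next.

A *batch of width* $s\ge1$ is a request for the values of a function at no more than $2^s$ points, whose mutual distances are at most $\varepsilon_L$. Each value may be returned with an arbitrary error of size at most $\varepsilon_{L+s}$.

A batch for $L+k$ is also a batch for $L$, with its width increased by $k$. Moreover, for given $C$ and $\gamma$, we have $C\varepsilon_{L+k}^\gamma\le\varepsilon_L$ for a suitable constant $k$. Replacing $L$ by $L+O(1)$ therefore absorbs constant factors, Hölder exponents and rational affine changes of variables.

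**2.2. The refinement step.** Let $f(\theta,y,z)$ and $g(\theta,y,z)$ be real analytic vector functions near a real point $(\theta_0,y_0,z_0)$. Suppose that $f$ and $z$ both have $m$ components, and that $z_0$ is an isolated complex zero of $f(\theta_0,y_0,\cdot)$, of multiplicity $\mu$. Write $w=(\theta,y)$ and $D_r=\{z\in\mathbb C^m:\|z\|\le r\}$.

After a rational translation and scaling of $z$, there are a closed polydisc $W$ about $(\theta_0,y_0)$ and $v_0>0$ such that:

- $f$ and $g$ are holomorphic near $W\times D_{10}$;
- $\|z_0\|<1/2$, and $f(w,\cdot)$ has exactly $\mu$ zeros in $D_2$ for $w\in W$;
- $\|f(w,z)\|\ge2v_0$ for $w\in W$ and $1/2\le\|z\|\le2$.

In the original coordinates, $W\times D_{10}$ can be made arbitrarily small.

For $\|v\|\le v_0$, let $Z(w,v)\subset D_{1/2}$ be the multiset of the $\mu$ solutions of $f(w,z)=v$ in $D_2$. Put

$$Z(w)=Z(w,0),\qquad A(w)=\{(z,g(w,z)):z\in Z(w)\}.$$

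By (T4) and (2.1), $Z(w,v)$ is Hölder continuous in $(w,v)$. A point $z\in D_2$ with $\|f(w,z)\|\le v_0$ belongs to $Z(w,f(w,z))$. Hence, for $w,w'\in W$ and $z\in D_2$,

$$\operatorname{dist}(Z(w),Z(w'))\le C\|w-w'\|^\gamma,\qquad \operatorname{dist}(z,Z(w))\le C\|f(w,z)\|^\gamma. \tag{2.2}$$

In the following algorithm, $c_0$ is a sufficiently large integer constant.

**Algorithm 2.2** (Refinement step).

Step 1. Given $y$, integers $0\le j\le L$ and $s\ge1$, and a multiset $\tilde Z=\{\tilde z^1,\dots,\tilde z^\mu\}$, set $\delta=\varepsilon_j$, $h=\varepsilon_L$ and $p=2^{s+c_0}$.

Step 2. For each coordinate $k$, choose $\mu p$ nodes, $p$ on each segment $\tilde z^i_k+[0,h]$, with mutual distances at least $h/(3\mu p)$.

Step 3. Request $(f,g)(w,\cdot)$ on the product grid with errors at most $h^{c_0p^2}$. Form the tensor product Lagrange interpolant $(\hat f,\hat g)$ of the answers.

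Step 4. By (T3), compute $(\tilde u^1,\dots,\tilde u^\mu)$ within $\delta^p$ of a tuple of distinct points $u^i\in D_2$ such that

$$\hat f(u^1)=\dots=\hat f(u^\mu),\qquad\|\hat f(u^1)\|\le\delta^p. \tag{2.3}$$

Return $\{(\tilde u^i,\hat g(\tilde u^i)):1\le i\le\mu\}$.

The nodes in Step 2 can be chosen one at a time from $\mu p$ equally spaced candidates on the relevant segment, since each earlier node excludes at most one candidate.

**Lemma 2.3.** *If $w\in W$ and $\operatorname{dist}(\tilde Z,Z(w))\le\varepsilon_j$, then Algorithm 2.2 returns a multiset within $\varepsilon_{j+s}$ of $A(w)$. It uses $\mu^m$ batches of width $O(s)$ and $2^{O(s)}L$ operations.*

*Proof.* We have $h\le\delta\le1/2$, so the grid lies in $D_{3/2}$. Let $\omega_k$ be the monic polynomial whose zeros are the nodes of coordinate $k$. By Hermite's formula, the exact interpolant of $\varphi=(f,g)(w,\cdot)$ is

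$$\frac1{(2\pi \mathrm i)^m}\oint_{|\zeta_1|=\dots=|\zeta_m|=10}\varphi(\zeta)\prod_{k=1}^m\Big(1-\frac{\omega_k(z_k)}{\omega_k(\zeta_k)}\Big)\frac{d\zeta_k}{\zeta_k-z_k}.$$

For $z\in D_2$, each node contributes a factor of modulus at most $1/2$ to $\omega_k(z_k)/\omega_k(\zeta_k)$. If $\operatorname{dist}(z,Z(w))\le\delta$, then for every $k$ at least $p$ of these factors have modulus at most $3\delta/8$.

On $D_2$, errors in the data are amplified by at most $(\mu p)^m(12\mu p/h)^{m\mu p}\le h^{-Cp^2}$. Their effect is thus at most $\delta^p$ when $c_0$ is large. Comparison with Cauchy's formula gives

$$\|\varphi(z)-(\hat f,\hat g)(z)\|\le\begin{cases}C_12^{-p},&z\in D_2,\\ C_1\delta^p,&\operatorname{dist}(z,Z(w))\le\delta,\end{cases} \tag{2.4}$$

with $C_1$ independent of $c_0$.

Let $\|v\|\le\delta^p$. For large $c_0$, (2.4) and (T4) show that $\hat f-v$ has exactly $\mu$ zeros in $D_2$. By Sard's theorem they are distinct for almost all $v$. So (2.3) is solvable, and each solution lists all the zeros in $D_2$ of some such $\hat f-v$.

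Put $\sigma=C((C_1+2)\delta^p)^\gamma$, with $C,\gamma$ from (2.2). For large $c_0$ we have $\sigma\le\delta$. On the boundary of $G=\{z:\operatorname{dist}(z,Z(w))<\sigma\}$,

$$\|f\|\ge(C_1+2)\delta^p>\|f-(\hat f-v)\|.$$

Thus $f$ and $\hat f-v$ have equally many zeros in each component of $G$. These components have diameter at most $2\mu\sigma$, so $\operatorname{dist}(\{u^i\},Z(w))\le2\mu\sigma$. By (2.4) and the Lipschitz continuity of $g$, the output is within $O(\delta^{\gamma p})$ of $A(w)$. For large $c_0$ this is at most $\delta^{2^s}=\varepsilon_{j+s}$.

Finally, the grid consists of $\mu^m$ groups of $p^m$ points, each of diameter at most $h$, and $h^{c_0p^2}\ge\varepsilon_{L+O(s)}$. The operation count follows from (T3). $\square$

Once the cluster has been located for one value of $y$, nearby values are cheap.

**Lemma 2.4.** *Let $1\le s\le L$. A batch of width $b$ for $A(\theta,\cdot)$, at points $y$ with $(\theta,y)\in W$, can be answered from $O(L/s)$ batches of width $O(s)$ and $O(1)$ batches of width $O(b)$ for $(f,g)(\theta,\cdot,\cdot)$. This takes $2^{O(s+b)}L^2$ operations.*

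*Proof.* Let $y^1$ be one of the points. The multiset $\{0,\dots,0\}$ is within $\varepsilon_0=1/2$ of $Z(\theta,y^1)$. So $\lceil L/s\rceil$ refinement steps produce $\tilde Z$ within $\varepsilon_L$ of $Z(\theta,y^1)$.

By (2.2), $\tilde Z$ is within $\varepsilon_{L-k}$ of $Z(\theta,y)$ for every $y$ in the batch, where $k$ is a constant. For each $y$, apply Algorithm 2.2 once to $\tilde Z$, with $j=L-k$ and with $b+k$ in place of $s$. This gives the accuracy $\varepsilon_{L+b}$. All these steps use the same grid in $z$, so together their requests form $\mu^m$ batches of width $O(b)$. $\square$

## 3. THE ALGORITHM AND ITS UNIFORM COMPLEXITY

**3.1. Local solvers.** Eliminating real variables produces inequalities. We therefore study systems

$$f(\theta,x)=0,\qquad g(\theta,x)\ge0, \tag{3.1}$$

where $f,g$ are real analytic near a real point $(\theta_0,x_0)$, and $f$ may be absent.

We say that (3.1) has *local solvers* if, for every complex neighbourhood $V$ of $x_0$, there are a real neighbourhood $U$ of $(\theta_0,x_0)$ and a program with the following property. Suppose that (3.1) holds at some $(\theta,x^*)\in U$, that $L$ exceeds a constant, and that $1\le b\le L$. Given $L$, $b$ and answers to batches for $(f,g)(\theta,\cdot)$ at points of $V$, the program returns a real $x\in V$ with

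$$g(\theta,x)\ge-\varepsilon_L. \tag{3.2}$$

The program is given neither $\theta$ nor $x^*$. To control $f$ as well, we can include $f$ and $-f$ in $g$. The solver has *cost $r$* if it uses $O((L/b)^r)$ batches of width $O(b)$ and $2^{O(b)}L^{r+1}$ operations.

It is enough to construct a fixed finite list of programs, one of which finds a real $x\in V$ with $g\ge-\varepsilon_L/4$. Indeed, we may take $V$ to be a rational polydisc and run all the programs. We discard any that exceeds its cost bound, leaves $V$ or attempts an illegal operation. We then evaluate $g$ at the candidates within $\varepsilon_L/4$, and accept one whose computed values are at least $-\varepsilon_L/2$.

We prove two statements by induction on $r$.

$\mathrm I(r)$: Every system $g\ge0$ with $x\in\mathbb R^r$ has local solvers of cost $r$.

$\mathrm E(r)$: Every system (3.1) with $x=(y,z)\in\mathbb R^r\times\mathbb R^m$ and with $f$ as in Section 2.2 has local solvers of cost $r+1$.

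Statement $\mathrm I(0)$ is trivial, because there is no unknown.

**3.2. Elimination of variables.**

**Lemma 3.1.** *$\mathrm I(r)$ implies $\mathrm E(r)$. Moreover, the solvers in $\mathrm E(r)$ can alternatively be arranged to use*

$$O\big((L/b)^r(L+2^{O(b)})\big) \tag{3.3}$$

*function values and $2^{O(b)}L^{r+2}$ operations.*

*Proof.* Choose the sets of Section 2.2 so small that all points $(y,z)$ involved lie in $V$. By (T4),

$$a(\theta,y)=\pi(A(\theta,y))$$

is holomorphic. It is real at real points, where $A(\theta,y)$ is invariant under conjugation.

Call a point $(z,u)$ *admissible* if $z$ and $u$ are real and $u\ge0$. Fix a closed rational polydisc containing all the multisets $A(w)$, $w\in W$. Let $S$ be the set of real vectors $\pi(A')$, where $A'$ ranges over the multisets of $\mu$ points in this polydisc that contain an admissible point. The set $S$ is compact. By (T2), it is a finite union of sets $\{P_i\ge0\}$.

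If (3.1) holds at a real point $(\theta,y^*,z^*)$ near $(\theta_0,y_0,z_0)$, then $a(\theta,y^*)\in S$. Hence $y^*$ solves one of the analytic systems

$$P_i(a(\theta,y))\ge0. \tag{3.4}$$

Apply $\mathrm I(r)$ to each of them, with $L+k$ in place of $L$ for a constant $k$, and with queries and output confined to the $y$-projection of $W$. Take $U$ so small that all these solvers apply. For the appropriate $i$ we obtain a real $y$ with $P_i(a(\theta,y))\ge-\varepsilon_{L+k}$.

By (T1), $\operatorname{dist}(a(\theta,y),S)$ is at most a constant times a positive power of $\varepsilon_{L+k}$. By (2.1), some point of $A(\theta,y)$ is then within $C\varepsilon_{L+k}^{\gamma'}$ of an admissible point, where $C$ and $\gamma'\in(0,1]$ do not depend on $k$. Compute $A(\theta,y)$ within $\varepsilon_{L+k}$. For one of the computed points $(\tilde z,\tilde u)$, the Lipschitz continuity of $g$ gives

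$$g(\theta,y,\operatorname{Re}\tilde z)\ge-C'\varepsilon_{L+k}^{\gamma'}\ge-\varepsilon_L/4,$$

provided that $k$ is large enough. We have thus obtained a bounded list of candidates, one of which succeeds.

The map $P_i\circ\pi$ is Lipschitz on bounded sets. So the whole procedure needs $O((L/b)^r)$ batches of width $O(b)$ for $A(\theta,\cdot)$, which we answer by Lemma 2.4. The choice $s=b$ gives cost $r+1$, and the choice $s=1$ gives (3.3). $\square$

The functions in (3.4) may vanish identically at $\theta_0$ and be very small nearby. The next lemma allows us to rescale them without losing compactness.

**Lemma 3.2.** *Every nonzero real analytic germ $G$ at $(\theta_0,x_0)$ can be written as*

$$G(\theta,x)=\sum_{i=1}^q\alpha_i(\theta)h_i(\theta,x), \tag{3.5}$$

*where $\alpha_i,h_i$ are real analytic and the functions $h_i(\theta_0,\cdot)$ are linearly independent.*

*Proof.* Expand $G$ in powers of $x-x_0$. The ring of analytic germs is Noetherian, so the ideal generated by the coefficients has an irredundant set of generators $\alpha_1,\dots,\alpha_q$ among them. Let $\alpha_i$ be the coefficient of $(x-x_0)^{\beta_i}$.

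In the ring of germs in $(\theta,x)$, the germ $G$ belongs to $(\alpha_1,\dots,\alpha_q)$ modulo every power of the maximal ideal. Krull's intersection theorem gives (3.5).

Let $h_{ik}(\theta)$ be the coefficient of $(x-x_0)^{\beta_k}$ in $h_i$. Then $\sum_i\alpha_i(h_{ik}-\delta_{ik})=0$. No factor $h_{ik}-\delta_{ik}$ is a unit, since no generator is redundant. Hence $h_{ik}(\theta_0)=\delta_{ik}$, which proves the independence. $\square$

**Lemma 3.3.** *$\mathrm E(r)$ implies $\mathrm I(r+1)$.*

*Proof.* Let $x\in\mathbb R^{r+1}$. Introduce the parameter $\vartheta=(\theta,\tau)$ near $\vartheta_0=(\theta_0,0)$, and set $G_j(\vartheta,x)=g_j(\theta,x)+\tau$.

Fix $j$ and apply Lemma 3.2 to $G_j$. Shrink $V$ so that (3.5) holds near its closure. By linear independence, there are rational points $x^1,\dots,x^q\in V$ at which the matrix $(h_i(\vartheta_0,x^k))$ is nonsingular. For $\vartheta$ near $\vartheta_0$ we therefore have

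$$C^{-1}\|\alpha(\vartheta)\|\le\max_k|G_j(\vartheta,x^k)|\le\sup_{x\in V}|G_j(\vartheta,x)|\le C\|\alpha(\vartheta)\|. \tag{3.6}$$

Define

$$f_j(\vartheta,v,x)=\sum_iv_ih_i(\vartheta,x),\qquad Y_j=\{v\in\mathbb R^q:(2C)^{-1}\le\|v\|\le2C\}.$$

For $v^0\in Y_j$, the function $f_j(\vartheta_0,v^0,\cdot)$ is not identically zero. If it is nonzero at $x_0$, then $f_j$ has no zeros near $(\vartheta_0,v^0,x_0)$. Otherwise it has an isolated zero on some line through $x_0$ with a rational direction. After a rational change of coordinates, $\mathrm E(r)$ then applies, with $m=1$ and parameter $(\vartheta,v)$, to

$$f_j(\vartheta,v,x)=0,\qquad G(\vartheta,x)\ge0. \tag{3.7}$$

Since the sets $Y_j$ are compact, we obtain finitely many programs, a neighbourhood $U'$ of $\vartheta_0$ and a real ball $B\subset V$ about $x_0$ with the following property. For every $j$, $\vartheta\in U'$ and $v\in Y_j$, if (3.7) has a solution in $B$, then one of the programs succeeds. Fix a rational point $x^c\in B$.

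Now let $\theta$ be near $\theta_0$ and suppose that $g(\theta,x^*)\ge0$ for some $x^*\in B$. Put $\tau=\varepsilon_L/8$, so that $\vartheta\in U'$ for large $L$. If $G(\vartheta,x^c)\ge0$, then $x^c$ is a successful candidate. Otherwise the segment from $x^*$ to $x^c$ contains a point at which $G\ge0$ and $G_j=0$ for some $j$.

For this $j$, (3.6) and $G_j(\vartheta,x^*)\ge\tau$ give $\max_k|G_j(\vartheta,x^k)|\ge\tau/C^2$. So $O(1)$ batches of width $O(1)$ yield a number $\rho$ within a factor 2 of this maximum. Then

$$v=\alpha(\vartheta)/\rho\in Y_j,\qquad f_j(\vartheta,v,\cdot)=G_j(\vartheta,\cdot)/\rho,$$

and (3.7) has a solution in $B$.

The programs do not need to know $v$. Since $\rho\ge\varepsilon_L/(16C^2)$, each batch that they request is answered by one batch for $g$ whose width is larger by $O(1)$. Run all of them, for all $j$, with $L+1$ in place of $L$. One returns a point with $g\ge-\tau-\varepsilon_{L+1}\ge-\varepsilon_L/4$. The total cost is $r+1$. $\square$

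Lemmas 3.1 and 3.3 establish $\mathrm I(r)$ and $\mathrm E(r)$ for every $r$.

**3.3. Complexity of the algorithm.** Fix an effective enumeration $\Pi_1,\Pi_2,\ldots$ of all programs that take one integer as input and may query $F_\theta$.

**Algorithm 3.4.**

Step 1. Set $k:=1$.

Step 2. For $i=1,\dots,k$, simulate $\Pi_i$ on the input $T=2^{k-i}$, allowing at most $T$ evaluations and $T^3$ operations of the simulation.

Step 3. Set $k:=k+1$ and go to Step 2.

**Theorem 3.5.** *For every family satisfying Assumption 2.1 there is a constant $C$ such that Algorithm 3.4 satisfies*

$$N(\theta,\varepsilon)\le C\,W_d(\ell(\varepsilon))$$

*for all $\varepsilon\le\varepsilon_4$ and all $\theta\in\Theta$ with $X^*_\theta\neq\emptyset$. The number of operations used up to that point is $O(W_d(\ell(\varepsilon))^3)$.*

*Proof.* Let $(\theta_0,x_0)\in\Theta\times Q$ be a zero of $F$. Choose successively $d$ independent rational linear forms, each nonconstant on every positive-dimensional component of the current germ of the zero set. After each choice, intersect the germ with the level set of the form through $x_0$. Each choice has to avoid only finitely many proper linear subspaces, and it lowers the dimension as long as that is positive. We obtain rational coordinates $x=(y,z)\in\mathbb C^d\times\mathbb C^{n-d}$ in which $z_0$ is an isolated zero of $F_{\theta_0}(y_0,\cdot)$.

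In the same way, choose $n-d$ rational linear combinations $f$ of the components of $F$ so that $z_0$ is an isolated zero of $f(\theta_0,y_0,\cdot)$. Let $g$ consist of $F$, $-F$ and the functions $1\pm x_i$. Then (3.1) is equivalent to $x\in X_\theta^*$.

Lemma 3.1 with $r=d$ gives a solver on a neighbourhood of $(\theta_0,x_0)$, with queries in $\Omega$. Finitely many such neighbourhoods cover the compact zero set of $F$ in $\Theta\times Q$. Run all their solvers with $L+1$ in place of $L$, project the outputs onto $Q$, and evaluate $F_\theta$ there. If $X_\theta^*\ne\emptyset$ and $L$ is large, one of the residuals is $O(\varepsilon_{L+1})$ and hence at most $\varepsilon_L$.

Take $b=\lfloor(\log L)/C'\rfloor$, with $C'$ so large that the factors $2^{O(b)}$ in Lemma 3.1 are at most $L$. By (3.3), the procedure uses $O(W_d(L))$ evaluations. It uses $O(L^{d+3})$ operations, which is $O(W_d(L)^3)$.

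Consequently some program $\Pi_i$, depending only on the family, does the following for every large $T$. It chooses $L$ so that $W_d(L)$ lies between two small fixed multiples of $T$, and it reaches the residual $\varepsilon_L$ within the limits of Step 2. Algorithm 3.4 therefore reaches the residual $\varepsilon$ in a round $k$ with $2^{k}=O(2^iW_d(\ell(\varepsilon)))$. The first $k$ rounds use at most $2^{k+1}$ evaluations and $O(2^{3k})$ operations. $\square$

## 4. A MATCHING LOWER BOUND UNDER THE ERROR BOUND CONDITION

**4.1. The hard families.** Fix $0\le d<n$, an integer $\nu\ge1$ and $R\ge2$. Let $\Omega=\{x\in\mathbb C^n:\|x\|\le R\}$. In this section, a query in $\Omega$ returns all derivatives of $F_\theta$ of order less than $\nu$. The method may compute without restriction, and may even be told $\theta$.

Put $\kappa=d+1$. It suffices to treat $n=\kappa$. For larger $n$, we append the equations $x_{\kappa+1}=\dots=x_n=0$, which preserves the solution dimension, the error bounds and the lower bounds below.

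We use families of the form

$$F_\theta(x)=H(x)\operatorname{diag}(1,\theta,\dots,\theta^d)\,\psi(x),\qquad\theta\in[0,1]. \tag{4.1}$$

The vector $\psi$ and the square matrix $H$ are holomorphic on $\|x\|<R+1$ and real at real points. Writing $\|\cdot\|_*$ for the supremum norm on this polydisc, we require

$$\|\psi-\mathrm{id}\|_*\le\tfrac14,\qquad\|H-I\|_*\le\tfrac14. \tag{4.2}$$

**Lemma 4.1.** *Under (4.2), the family (4.1) satisfies Assumption 2.1 with solution dimension $d$. For $\theta>0$, the system has a unique solution $x^*$ in $Q$, and it is nonsingular. For $x\in Q$,*

$$\|F_\theta(x)\|\ge\tfrac12\theta^d\|x-x^*\|\quad(\theta>0),\qquad\|F_0(x)\|\ge\tfrac12\operatorname{dist}(x,X_0^*). \tag{4.3}$$

*Proof.* By Cauchy's estimate, $\mathrm{id}-\psi$ has Lipschitz constant at most $1/4$ on $\Omega$. It maps $Q$ into itself. So $\psi$ has a nonsingular zero $x^*\in Q$, and

$$\tfrac34\|x-x^*\|\le\|\psi(x)\|\le\tfrac54\|x-x^*\|\qquad(x\in\Omega). \tag{4.4}$$

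Since $\|H(x)u\|\ge\frac34\|u\|$, the assertions for $\theta>0$ follow.

For $\theta=0$ we have $F_0=\psi_1He_1$. Its zero set is the smooth hypersurface $\psi_1=0$, of dimension $d$. By varying only the first coordinate of $x\in Q$, we reach a zero of $\psi_1$ in $Q$ within the distance $\frac43|\psi_1(x)|$. This gives the second inequality. $\square$

We start from $\psi=\mathrm{id}$, $H=I$ and work in stages $L=L_0,4L_0,16L_0,\ldots$, where $L_0$ is large. In stage $L$ we run the method from the beginning on $F_t$, with $t=\varepsilon_L$. Before answering each query, we change $\psi$ and $H$ slightly.

The idea is that $\psi_i$ remains hidden at a point where some $\psi_j$ with $j<i$ is much larger than $t$. At such a point, a change of $\psi_i$ can be compensated by a small change of $H$.

**4.2. One move of the adversary.** In stage $L$, set

$$B=2^{L/4},\quad K=L^{\kappa},\quad\lambda=\frac1{4\nu K},\quad\beta=\log\frac2\lambda,\quad c_1=\log(R+3).$$

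We keep a list of *marked points*, with repetitions allowed. A marked point $u$ has an *index* $j(u)\in\{1,\dots,\kappa\}$ such that $\omega_u=\psi_{j(u)}(u)\ne0$. It also has a *level*, which is either $j(u)$ or $\kappa+1$. Its *depth*, and the *weight* of a set $\mathcal P$ of marked points, are

$$\operatorname{dep}(u)=\max\{0,\log(1/|\omega_u|)\},\qquad S(\mathcal P)=B+\sum_{u\in\mathcal P}(\operatorname{dep}(u)+c_1).$$

The operation in the next lemma is called a *move of level $i$*.

**Lemma 4.2.** *Let $L$ be large and let (4.2) hold. Suppose that fewer than $K$ points are marked, with total weight at most $2^{3L/4}$. Let $x'\in\Omega$ be a new query, let $1\le i\le\kappa$, and let $\mathcal P$ be the set of marked points of level at least $i$. We can change $\psi$ and $H$ by at most $2^{1-2B}$ in $\|\cdot\|_*$, and assign new marks to $x'$ and to the marked points outside $\mathcal P$, so that the following hold.*

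*(a) The derivatives of $F_t$ of order less than $\nu$ are unchanged at all previously marked points. Those of $\psi$ and $H$ are unchanged on $\mathcal P$.*

*(b) Every newly marked point has depth at most $(2\nu+3)S(\mathcal P)-c_1$. Either it has level $i$, or it has the level of some $u\in\mathcal P$ and depth at most $\operatorname{dep}(u)+\beta$.*

*Proof.* For each previously marked point $u$, define

$$\varphi_u=\big[(1-\psi_{j(u)}/\omega_u)(1-\psi_{j(u)}/\bar\omega_u)\big]^\nu .$$

This is a real polynomial in $\psi_{j(u)}$ with constant term 1. It vanishes to order at least $\nu$ at $u$, and

$$\|\varphi_u\|_*\le\big(1+(R+2)/|\omega_u|\big)^{2\nu}\le2^{2\nu(\operatorname{dep}(u)+c_1)}. \tag{4.5}$$

Write $S=S(\mathcal P)$ and $\eta_0=2^{-(2\nu+2)S}$. For a number $\eta\in[0,\eta_0]$ to be chosen, put

$$\Delta=\eta\prod_{u\in\mathcal P}\varphi_u,\qquad\psi^+=\psi+\Delta e_i .$$

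By (4.5), $\|\Delta\|_*\le2^{-2S}\le2^{-2B}$.

We first choose $\eta$ and the new marks. Let $x$ be a point that is to receive a new mark.

Case (I): $|\psi_{j(u)}(x)|\ge\lambda|\omega_u|$ for some $u\in\mathcal P$. Since $|\omega_u|\ge2^{-S}$ and $2^{-S}\le\lambda/2$, we have $|\psi^+_{j(u)}(x)|\ge\lambda|\omega_u|/2$ for every $\eta$. Give $x$ the index and level of $u$. Its depth is at most $\operatorname{dep}(u)+\beta$.

Case (II): there is no such $u$. Then

$$\Big|\prod_{u\in\mathcal P}\varphi_u(x)\Big|\ge(1-\lambda)^{2\nu K}\ge\tfrac12 .$$

Hence $|\psi_i^+(x)|<\eta_0/(4K)$ for at most one of the $K+1$ values $\eta=0,\eta_0/K,\dots,\eta_0$. At most $K$ points fall under this case, so one of these values is excluded by none of them. Fix that value, and give all these points index and level $i$. Their depths are at most $(2\nu+2)S+\log(4K)$.

Since $S\ge B$ and $L$ is large, (b) follows in both cases.

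We next change $H$. The previously marked points outside $\mathcal P$ had indices less than $i$. So the product $\Phi$ of their functions $\varphi_u$ is a real polynomial in $\psi_1,\dots,\psi_{i-1}$ with constant term 1. Expanding it, and bounding its terms as in (4.5), gives

$$\Phi=1+\sum_{j<i}b_j\psi_j,\qquad\sum_{j<i}\|b_j\|_*\le2^{2\nu\cdot2^{3L/4}}\le\frac1t ,$$

where the $b_j$ are holomorphic and real at real points. Define

$$H^+=H\Big(I+\Delta\sum_{j<i}t^{\,i-j}b_j\,e_ie_j^T\Big).$$

Then $\|H^+-H\|_*\le2\|\Delta\|_*$. Substitution in (4.1) yields

$$F_t^+-F_t=t^{\,i-1}\Delta\Big(1+\sum_{j<i}b_j\psi_j\Big)He_i=t^{\,i-1}\Delta\,\Phi\,He_i .$$

This vanishes to order at least $\nu$ at every previously marked point. Both $\psi^+-\psi$ and $H^+-H$ are multiples of $\Delta$, so they vanish to that order on $\mathcal P$. This proves (a). $\square$

**4.3. The number of moves.**

**Theorem 4.3.** *Let $0\le d<n$, $\nu\ge1$ and $R\ge2$. For every deterministic method that queries derivatives of order less than $\nu$ on $\Omega$, there is a family of square systems $F_\theta$, $\theta\in[0,1]$, with the properties in Lemma 4.1, such that*

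$$\sup_{0<\theta\le1}N(\theta,\varepsilon)\ge c_2\,W_d(\ell(\varepsilon))$$

*for all sufficiently small $\varepsilon$. The constant $c_2>0$ depends only on $d$ and $\nu$.*

*Proof.* At the start of a stage, give all points from earlier stages the level $\kappa+1$, keeping their indices. We shall show that the total weight in stage $L$ never exceeds $2^{3L/4}$. Applied to the preceding stage $L/4$, this shows that the old points have depth at most $B$.

For each query we make one move, and then answer according to the new $F_t$. For a query outside $\Omega$, we mark the origin instead. The levels of the moves are scheduled as follows. Put

$$M_1=\Big\lfloor\frac L{8\log(2\nu+4)}\Big\rfloor,\qquad\Lambda=L^{d+2},\qquad M=\Big\lfloor\frac L{8\kappa\log\Lambda}\Big\rfloor .$$

A *block* consists of $M_1$ moves of level 1. We keep a counter $(n_2,\dots,n_\kappa)\in\{0,\dots,M\}^d$, initially zero, and begin with a block. After each block, take the smallest $i\ge2$ with $n_i<M$. Make a move of level $i$, increase $n_i$ by one, reset $n_2,\dots,n_{i-1}$ to zero, and start another block. The stage ends when there is no such $i$.

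There are $(M+1)^d$ blocks. So the stage answers at least

$$M_1(M+1)^d\ge c_3W_d(L) \tag{4.6}$$

queries, where $c_3=c_3(d,\nu)>0$. For large $L$ it answers at most $K/2$ queries. Together with the earlier stages, this makes fewer than $K$ marked points.

We now bound the weight. For $j\ge2$, let $E_j$ be the maximum of $B$ and the depths of the points of level at least $j$. Initially $E_j=B$. The points of level at least $j$ have weight at most $3KE_j$. Since $3(2\nu+3)K\le\Lambda$, Lemma 4.2(b) shows that a move of level $i$ has the following effect for $j\ge2$:

$$E_j^+\le E_j+\beta\ \ (j>i),\qquad E_j^+\le\Lambda E_j\ \ (j=i),\qquad E_j^+=E_i^+\ \ (j<i).$$

The last relation holds because no point of level less than $i$ remains. By induction, after $k$ moves,

$$E_j\le(B+k\beta)\,\Lambda^{n_j+\dots+n_\kappa}\qquad(2\le j\le\kappa+1).$$

As $K\beta\le B$ and $\Lambda^{dM}\le2^{L/8}$, we get $E_2\le2^{1+3L/8}$.

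At the start of a block all points have level at least 2, so the total weight is at most $6K2^{3L/8}$. A move of level 1 marks just one point, and multiplies the total weight by at most $2\nu+4$. Throughout the block, the total weight is therefore at most

$$6K2^{3L/8}(2\nu+4)^{M_1}\le6K2^{L/2}\le2^{3L/4},$$

as required.

The changes to $\psi$ and $H$ in stage $L$ add up to at most $K2^{1-2B}$. For large $L_0$, their sum over all stages is at most $1/4$. Hence (4.2) is maintained, every move is legitimate, and the functions converge uniformly.

By Lemma 4.2(a), no answer is altered during its own stage. In later stages the point has level $\kappa+1$, so the derivatives of $\psi$ and $H$ of order less than $\nu$ are frozen there. Thus, for the limit family, the method applied to $F_t$ begins with exactly the queries of stage $L$. Each of them that lies in $\Omega$ satisfies

$$\|\psi(x)\|\ge2^{-2^{3L/4}}\ge t^{1/2},\qquad\|F_t(x)\|\ge\tfrac34t^{d+1/2}>t^{d+1}. \tag{4.7}$$

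Given a small $\varepsilon$, take the last stage $L$ with $\varepsilon_L^{d+1}\ge\varepsilon$. Then $\ell(\varepsilon)\le4L+\log(d+1)\le5L$, and the assertion follows from (4.6) and (4.7). $\square$

The two theorems also determine how the cost depends on the constant in (1.2). Call a member *$c$-regular* if $X^*_\theta\ne\emptyset$ and $\|F_\theta(x)\|\ge c\operatorname{dist}(x,X_\theta^*)$ on all of $Q$.

**Corollary 4.4.** *Fix $a\ge1$, and let $c$ be sufficiently small.*

*(a) Under Assumption 2.1, Algorithm 3.4 finds a point of $Q$ within distance $c^a$ of $X_\theta^*$ in $O(W_d(\ell(c)))$ evaluations, uniformly over the $c$-regular members.*

*(b) If $d\ge1$, the family of Theorem 4.3 has a $c$-regular member on which the given method needs at least a constant multiple of $W_d(\ell(c))$ queries to come within distance $c$ of the solution.*

*Proof.* For (a), apply Theorem 3.5 with $\varepsilon=c^{a+1}$. For (b), take the last stage $L$ with $t^d/2\ge c$, so that $\ell(c)\le5L$. By (4.3), $F_t$ is $c$-regular. By (4.4) and (4.7), all queries of this stage in $\Omega$ are at distance at least $\frac45t^{1/2}>c$ from $x^*$. Now use (4.6). $\square$

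## 5. FINAL REMARKS

Every member of (4.1) satisfies the error bound and smoothness assumptions under which the modified LM method [9] converges cubically. Nevertheless, for $d\ge1$, no deterministic choice of LM parameters, additional steps or globalization gives a uniform $O(\log\log(1/\varepsilon))$ bound on every such family.

The order (1.3) is the worst case over families of solution dimension $d$, and the hard family depends on the method. Particular families, such as polynomial systems of bounded degree, can be easier.

Theorem 3.5 is a complexity result. Its constant comes from compactness and from an enumeration of programs, so it may be very large, and we make no claim of practical efficiency. The lower bound applies in particular to methods that query only real points, whereas the upper bound uses complex points. We leave open whether real evaluations alone can attain (1.3), and whether randomization can improve it.
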